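# Efficient semiparametric estimation of transformations on arbitrary Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of transformed copies of an unknown template are observed in Gaussian white noise. Bigot, Loubes and Vimond proved asymptotic normality for an estimator of transformations lying in a compact Lie group, and asked for an extension to non-compact groups. We treat every Lie group and every strongly continuous representation on a separable Hilbert space. One estimator is asymptotically normal and efficient at every template with trivial stabilizer, a condition that is necessary for identifiability. No smoothness is needed, although the limit is degenerate for non-differentiable templates.

For unitary representations and templates that are also non-recurrent, the transformations may escape to infinity as the noise decreases. If they can be located up to a bounded error when the template is known and the noise is larger by a fixed factor, then the relative transformations can be estimated efficiently when it is unknown. This gives an explicit sharp threshold when the autocorrelation of the template vanishes at infinity.

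## 1 Introduction

To register noisy images is to estimate the transformations that carry them onto one another. When the transformations belong to a Lie group and the template is unknown, the problem is semiparametric. Parametric changes of variable between regression curves were studied in [11]. For shifts of periodic curves, asymptotic normality and efficiency were obtained in [9] and [16].

Bigot, Loubes and Vimond [3] extended the Fourier approach to a compact Lie group acting on itself. Their main result, [3, Theorem 2], gives asymptotic normality under an identifiability condition, the invertibility of every non-zero Fourier coefficient of the template, and five conditions on its smoothness and on a frequency cut-off. The theory is developed in [4], still for compact groups. The non-compact case is posed as a challenge in [3, Section 6]. The closest result for images that we know is [2], where consistency is proved for planar similarities.

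Several difficulties appear without compactness. There is no Peter–Weyl decomposition, the action need not preserve the norm, and the noise is unbounded over the group. Distant transformations may also bring the template arbitrarily close to itself.

This paper has two main results. Theorem 2 gives asymptotic normality and efficiency for every Lie group and every strongly continuous Hilbert space representation, assuming only identifiability. It covers affine maps, homographies and Möbius maps. Theorem 3 concerns a question that has no compact counterpart: over how large a part of the group can such a result be uniform? For unitary representations and identifiable non-recurrent templates, the answer is the same as for rough localization of a *known* template, up to an arbitrarily small fixed proportion of the noise level. Examples show that neither this proportion nor the non-recurrence can be dropped.

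Several of our tools have earlier sources. Optimal weighting of moment conditions is due to Hansen [10], and approaching an information bound by adding moments goes back to Chamberlain [6]. Our final correction is a one-step estimator in the sense of Le Cam. The splitting of a Gaussian observation is used as in [13]. Lemma 3 is related to the rescaling of decoding regions by Tillich and Zémor [14]. For a known signal on the line, the threshold of Corollary 2 is classical [12, 18]; see [1] for related detection thresholds. Rates faster than the parametric one for non-differentiable symmetric curves were obtained in [5].

Section 2 defines the model and the estimator. Section 3 treats fixed transformations, and Section 4 treats transformations that escape to infinity. Section 5 gives examples and Section 6 some open questions. The proofs are in the Appendix.

## 2 A shift model on Lie groups and a matching criterion based on smooth vectors

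### 2.1 Smooth vectors of a representation

Let $G$ be a second countable Lie group of dimension $p\ge1$, with identity $e$ and Lie algebra $\mathcal G$. We identify $\mathcal G$ with $\mathbb R^p$ through a basis $x_1,\dots,x_p$. We write $\log$ for the inverse of $\exp$ near the identity, extended measurably elsewhere.

Let $\pi$ be a strongly continuous representation of $G$ by bounded operators on a real separable Hilbert space $H$. The main example is $\pi(g)f=f\circ g^{-1}$ on $L^2(\mathcal X)$. Write $d\pi(x)$ for the generator of $t\mapsto\pi(\exp tx)$, and $\pi'(g)=\pi(g^{-1})^*$ for the dual representation. A vector $\varphi$ is *smooth* if $g\mapsto\pi'(g)\varphi$ is $C^\infty$.

We use the following standard facts (see [17, Chapter 4] and [7, Chapter II]).

- The representation $\pi'$ is strongly continuous, and $\|\pi(g)\|$ is locally bounded.
- One has $d\pi'(x)=-d\pi(x)^*$.
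- The smooth vectors form a dense $\pi'$-invariant subspace, and hence a core for every $d\pi'(x)$. On this subspace, $d\pi'(x)$ is linear in $x$.

Choose smooth vectors $\varphi_1,\varphi_2,\dots$ whose span is dense among the smooth vectors for the norm $\|\varphi\|+\sum_i\|d\pi'(x_i)\varphi\|$. After orthonormalization, they form an orthonormal basis of $H$ whose span is a core for every $d\pi'(x)$. Put
$$b_l=\sum_{r=0}^{p+2}\ \sum_{i_1,\dots,i_r}\|d\pi'(x_{i_1})\cdots d\pi'(x_{i_r})\varphi_l\|\ \ge 1 .$$

For $f\in H$, let $\mathcal D_f$ be the set of $x\in\mathcal G$ such that $f$ is in the domain of $d\pi(x)$. By the core property,
$$x\in\mathcal D_f\iff \varphi\mapsto\langle f,d\pi'(x)\varphi\rangle\ \text{is bounded on }\operatorname{span}(\varphi_l).\tag{1}$$
Thus $\mathcal D_f$ is a linear subspace, and $x\mapsto d\pi(x)f$ is linear on it.

### 2.2 The shift model

For a fixed $J\ge2$, we observe
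$$Y_j=\pi(h_j)f+\epsilon W_j,\qquad j=1,\dots,J,\tag{2}$$
where the $W_j$ are independent standard white noises on $H$. The template $f\in H$ and the transformations $h_j\in G$ are unknown, and $\epsilon\to0$. We take $\epsilon$ as known. When $H$ is infinite dimensional this is no restriction, since $k^{-1}\sum_{l\le k}\langle Y_1,\varphi_l\rangle^2\to\epsilon^2$ almost surely.

Until Section 4 we impose $h_1=e$, as in [3], and write $\theta=(h_2,\dots,h_J)\in G^{J-1}$. We call $f$ *identifiable* if its stabilizer is trivial, that is, if $\pi(g)f=f$ implies $g=e$. This condition is necessary: if $\pi(g)f=f$, then $h_j$ and $h_jg$ give the same observations. Let $\mathcal P\subset G^{J-1}\times H$ be the set of pairs $(\theta,f)$ with $f$ identifiable.

### 2.3 A matching criterion

For $g=(g_2,\dots,g_J)\in G^{J-1}$, define
$$m_{j,l}(g)=\langle Y_j,\pi'(g_j)\varphi_l\rangle-\langle Y_1,\varphi_l\rangle,\qquad 2\le j\le J.$$
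These statistics have versions that are smooth in $g$, and at $g=\theta$ they are pure noise, whatever the template. Our criterion is
$$M_\epsilon(g)=\Big(\sum_{j,l}4^{-l}b_l^{-2}\,m_{j,l}(g)^2\Big)^{1/2}.$$

We enlarge the search region only until a good match appears. Fix compact sets $K_n$ with union $G^{J-1}$, each contained in the interior of the next. Define
$$\hat n=\min\Big\{n:\ \min_{K_n}M_\epsilon\le\sqrt\epsilon\Big\},\qquad \tilde\theta\in\arg\min_{K_{\hat n+1}}M_\epsilon ,$$
with a measurable choice of minimizer. If no such $n$ exists, $\tilde\theta$ is the identity.

### 2.4 The estimator

Let $k=k_\epsilon$ be the largest integer $k\le\dim H$ with $b_1+\dots+b_k\le\log(1/\epsilon)$. Let $m(g)$ be the vector of the $m_{j,l}(g)$ with $l\le k$. Its covariance matrix $\epsilon^2V_k(g)$ is known. Put
$$\tilde D=-\partial_u\, m(\tilde\theta\exp u)\big|_{u=0},\qquad \tilde V=V_k(\tilde\theta),\qquad \tilde I=\tilde D^T\tilde V^{-1}\tilde D .$$
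The estimator is
$$\hat\theta=\tilde\theta\,\exp\big(\tilde I^{-1}\tilde D^T\tilde V^{-1}m(\tilde\theta)\big),\tag{3}$$
with $\hat\theta=\tilde\theta$ if $\tilde I$ is singular. None of these choices depends on $(\theta,f)$.

## 3 Consistency and asymptotic normality of the estimator

Let $d$ be a left-invariant Riemannian distance on $G^{J-1}$, truncated at $1$.

**Theorem 1.** *Uniformly on every compact subset of $\mathcal P$, one has $d(\tilde\theta,\theta)=O_P(\epsilon)$.*

Identifiability alone therefore gives the parametric rate. To describe the limit law, take $v\in H$ and $u=(u_2,\dots,u_J)\in\mathcal D_f^{J-1}$, put $u_1=0$, and define
$$Av=(\pi(h_j)v)_{j\le J},\qquad Bu=(\pi(h_j)d\pi(u_j)f)_{j\le J}.$$
The range of $A$ is closed because $h_1=e$. Let $P$ be the orthogonal projection of $H^J$ onto its orthogonal complement. The efficient information is the quadratic form
$$I(u)=\|PBu\|^2=\min_{v\in H}\sum_{j=1}^J\big\|\pi(h_j)\big(d\pi(u_j)f+v\big)\big\|^2.\tag{4}$$

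This form is positive definite on $\mathcal D_f^{J-1}$. Indeed, $I(u)=0$ forces $v=0$, then $\pi(\exp tu_j)f=f$ for all $t$, and so $u=0$. Let
$$Z=\arg\min_{u\in\mathcal D_f^{J-1}}\big\{I(u)-2\langle PBu,W\rangle\big\},\qquad W=(W_1,\dots,W_J).$$
Then $Z$ is Gaussian on $\mathcal D_f^{J-1}$, with density proportional to $e^{-I(u)/2}$. Let $\Sigma=\Sigma(\theta,f)$ be its covariance as a vector of $\mathcal G^{J-1}$. When $\mathcal D_f=\mathcal G$, one has $\Sigma=I^{-1}$.

**Theorem 2.** *Let $G$ and $\pi$ be as in Section 2.1.*

*(i) For every $(\theta,f)\in\mathcal P$,*
$$\epsilon^{-1}\log(\theta^{-1}\hat\theta)=Z+o_P(1)\ \longrightarrow\ N(0,\Sigma).$$
*This is uniform on each compact subset of $\mathcal P$ on which $\Sigma$ is continuous. In particular, it is uniform for fixed $f$ and $\theta$ in a compact set.*

*(ii) Uniformly on every compact subset of $\mathcal P$,*
$$\epsilon^{-1}\tilde I^{1/2}\log(\theta^{-1}\hat\theta)\longrightarrow N(0,\mathrm{Id}_{(J-1)p}).$$

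*(iii) The estimator is efficient at every $(\theta,f)\in\mathcal P$. More precisely, let $\ell\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Every estimator $T_\epsilon$ satisfies*
$$\sup_F\ \liminf_{\epsilon\to0}\ \max_{(u,v)\in F}\ \mathbb E_{\theta\exp(\epsilon u),\,f+\epsilon v}\ \ell\big(\epsilon^{-1}\log(\theta^{-1}T_\epsilon)-u\big)\ \ge\ \mathbb E\,\ell(Z),$$
*where $F$ runs over the finite subsets of $\mathcal D_f^{J-1}\times H$. Equality holds for $\hat\theta$.*

Of the hypotheses of [3, Theorem 2], only identifiability is left. If $\mathcal D_f=\{0\}$, part (i) says that the error is $o_P(\epsilon)$. This is the case for translations of the piecewise constant phantom used in the simulations of [3]. Part (ii) still gives confidence ellipsoids of asymptotically exact level for such templates.

### 3.1 The special case of unitary representations

Suppose that $\pi$ preserves the norm. Put $\Gamma(x)=\|d\pi(x)f\|^2$ on $\mathcal D_f$, and
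$$\zeta_j=\arg\min_{x\in\mathcal D_f}\big\{\Gamma(x)-2\langle\pi(h_j)d\pi(x)f,W_j\rangle\big\}.\tag{5}$$
The $\zeta_j$ are independent, with law $N(0,\Gamma^{-1})$ on $\mathcal D_f$. With bars denoting averages over $1\le j\le J$, one has
$$I(u)=\sum_j\Gamma(u_j-\bar u),\qquad \langle PBu,W\rangle=\sum_j\Gamma(u_j-\bar u,\ \zeta_j-\bar\zeta),$$
where $\Gamma(\cdot,\cdot)$ is the associated bilinear form. Hence $Z_j=\zeta_j-\zeta_1$, which gives the following.

**Corollary 1.** *If $\pi$ is unitary and $f$ is identifiable, then for $2\le j\le J$,*
$$\epsilon^{-1}\log(h_j^{-1}\hat\theta_j)=\zeta_j-\zeta_1+o_P(1).$$

For a differentiable template on the torus, this is the limit law of [3, Corollary 1].

## 4 Transformations that escape to infinity

### 4.1 From rough localization to efficient estimation

In this section $G$ is non-compact and $\pi$ is unitary. All of $h_1,\dots,h_J$ range over a known non-empty set $\Omega_\epsilon\subset G$, which may depend on $\epsilon$ in any way. In particular, no image is in a known position.

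The parameters of interest are $r_j=h_jh_1^{-1}$. The error of an estimator $\hat r_j$, read in the frame of the template, is $h_j^{-1}\hat r_jh_1$. Estimators may be randomized. We call $(\hat r_j)$ *uniformly efficient at $f$* if it has the expansion of Corollary 1,
$$\epsilon^{-1}\log(h_j^{-1}\hat r_jh_1)=\zeta_j-\zeta_1+o_P(1),\qquad 2\le j\le J,$$
uniformly over $(h_1,\dots,h_J)\in\Omega_\epsilon^J$.

We compare this with a much weaker requirement. Call $f$ *locatable at level $\sigma_\epsilon$* if there is an estimator $\check h$, **allowed to depend on $f$** and based on $\pi(h)f+\sigma_\epsilon W_1$, such that
$$\inf_{K\text{ compact}}\ \limsup_{\epsilon\to0}\ \sup_{h\in\Omega_\epsilon}\mathbb P(h^{-1}\check h\notin K)=0 .$$
Finally, put
$$\rho(f)=\liminf_{g\to\infty}\|\pi(g)f-f\|,$$
and call $f$ *non-recurrent* if $\rho(f)>0$.

**Theorem 3.** *Let $G$ be non-compact, let $\pi$ be unitary, and let the sets $\Omega_\epsilon$ be given.*

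*(i) There is one estimator that is uniformly efficient at every identifiable non-recurrent template which is locatable at level $\lambda\epsilon$ for some $\lambda>1$. It depends on neither $f$ nor $\lambda$.*

*(ii) If some estimator is uniformly efficient at $f$, then $f$ is locatable at level $\epsilon$.*

No assumption is made on the shape of $\Omega_\epsilon$ or on the growth of $G$. Both restrictions that separate (i) from (ii) are needed.

**Proposition 1.** *(a) Theorem 3(i) is false without non-recurrence.*

*(b) For every function $\lambda_\epsilon\ge1$ tending to $1$, Theorem 3(i) is false with $\lambda_\epsilon\epsilon$ in place of $\lambda\epsilon$.*

*In both cases there is a counterexample with $G=\mathbb R$ and $J=2$.*

### 4.2 An explicit threshold

Fix a compact neighborhood $U$ of $e$. Let $N_\epsilon$ be the least number of left translates of $U$ that cover $\Omega_\epsilon$. Another choice of $U$ changes $N_\epsilon$ by a bounded factor.

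**Corollary 2.** *In the setting of Theorem 3, let $f$ be identifiable, and assume that $\langle\pi(g)f,f\rangle\to0$ as $g\to\infty$.*

*(i) If $\limsup 2\epsilon^2\log N_\epsilon<\|f\|^2$, the estimator of Theorem 3 is uniformly efficient at $f$.*

*(ii) If $\liminf 2\epsilon^2\log N_\epsilon>\|f\|^2$, then for every compact $K$ and every estimator, even one depending on $f$,*
$$\inf_{\Omega_\epsilon^J}\ \mathbb P(h_2^{-1}\hat r_2h_1\in K)\longrightarrow0 .$$

At a single constant, the best worst-case error thus passes from the efficient Gaussian law at scale $\epsilon$ to an error that leaves every compact set.

## 5 Registration of affine, projective and hyperbolic images

Let $G$ act smoothly on a manifold $\mathcal X$ with a smooth positive measure. Assume that the Jacobian of $g$ is bounded on $\mathcal X$, locally uniformly in $g$. Then $\pi(g)f=f\circ g^{-1}$ is strongly continuous on $L^2(\mathcal X)$, and Theorem 2 applies to every identifiable image. If $w_j$ is the Jacobian of $h_j$ and $F_j=d\pi(u_j)f$, formula (4) becomes
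$$I(u)=\int_{\mathcal X}\sum_{j=1}^J w_j\Big(F_j-\frac{\sum_iw_iF_i}{\sum_iw_i}\Big)^2 .$$

The assumption always holds when $\mathcal X$ is compact. This covers rotations and Möbius maps of the sphere, and homographies of the projective plane. It also holds for the affine group of $\mathbb R^d$, where $w_j=|\det h_j|$. In that case, if $\mathcal D_f=\mathcal G$, the $(j,j')$ block of $\Sigma$ is $(1+\delta_{jj'}/|\det h_j|)\,\Gamma^{-1}$, with $\Gamma(x)=\|d\pi(x)f\|^2$.

For a proper measure-preserving action of a non-compact group, $\langle\pi(g)f,f\rangle\to0$ for every $f$, by density of compactly supported functions. Corollary 2 then applies to every identifiable image. For example, let $\Omega_\epsilon$ consist of the isometries that move a base point by at most $R_\epsilon\to\infty$.

- On $\mathbb R^d$, one has $N_\epsilon\asymp R_\epsilon^d$, and the threshold is $\log R_\epsilon\sim\|f\|^2/(2d\epsilon^2)$.
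- On the hyperbolic plane, one has $N_\epsilon\asymp e^{R_\epsilon}$, and the threshold is $R_\epsilon\sim\|f\|^2/(2\epsilon^2)$.

## 6 Perspectives and open questions

Our optimality statements are at the scale $\epsilon$. We make no claim about the best rate in directions where the limit degenerates.

The estimator (3) is explicit, but that of Theorem 3 uses nearly minimax rules whose existence alone is proved. A practical version would be useful. It also remains to extend Theorem 3 to non-unitary representations, and to treat images seen through a bounded window that the group does not preserve.

## Appendix: Proofs

In A.1 and A.2, $(\theta,f)$ ranges over a compact set $\mathcal C\subset\mathcal P$. All constants and $O_P$ bounds are uniform on $\mathcal C$.

### A.1 Proof of Theorem 1

We have
$$m_{j,l}(g)=\langle f,\pi'(h_j^{-1}g_j)\varphi_l-\varphi_l\rangle+\epsilon\,\xi_{j,l}(g),\qquad \xi_{j,l}(g)=\langle W_j,\pi'(g_j)\varphi_l\rangle-\langle W_1,\varphi_l\rangle .$$
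On compact sets, the derivatives of $g_j\mapsto\pi'(g_j)\varphi_l$ up to order $p+2$ have norm at most $Cb_l$. The Sobolev embedding in dimension $p$ therefore gives, for every compact $K$,
$$\mathbb E\|\xi_{j,l}\|_{C^2(K)}\le C_Kb_l,\qquad \|\mathbb E\,m_{j,l}\|_{C^2(K)}\le C_Kb_l .\tag{6}$$

Let $D_k$ be the matrix defined by
$$(D_ku)_{j,l}=-\langle f,d\pi'(u_j)\varphi_l\rangle,\qquad l\le k.$$
Suppose that $D_ku=0$ for all $k$. By (1), $u_j\in\mathcal D_f$ and $d\pi(u_j)f=0$, so $u=0$ by identifiability. Hence $D_k$ is injective for some $k$. By continuity in $f$ and compactness, there are $k_0$ and $c>0$ such that
$$|D_ku|\ge c|u|\qquad\text{on }\mathcal C,\text{ for all }k\ge k_0.\tag{7}$$

Choose $n_0$ such that $K_{n_0}$ contains every $\theta$ occurring in $\mathcal C$. Let $M_0$ be the criterion without noise. It is continuous in $(g,\theta,f)$, and by identifiability it vanishes only at $g=\theta$. Taylor's formula and (7) near $\theta$, together with compactness away from $\theta$, give
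$$M_0(g)\ge c\,d(g,\theta),\qquad g\in K_{n_0+1}.\tag{8}$$
By (6), $|M_\epsilon-M_0|\le\epsilon\nu$ on $K_{n_0+1}$, where $\mathbb E\nu\le C$.

Work on the event $\epsilon\nu\le\sqrt\epsilon$, whose probability tends to one. There $M_\epsilon(\theta)\le\sqrt\epsilon$, so $\hat n\le n_0$. By (8), some point of $K_{\hat n}$ is within $2\sqrt\epsilon/c$ of $\theta$. Each $K_n$ with $n\le n_0$ is at positive distance from the complement of $K_{n+1}$, so $\theta\in K_{\hat n+1}$ for small $\epsilon$. Consequently
$$c\,d(\tilde\theta,\theta)\le M_\epsilon(\tilde\theta)+\epsilon\nu\le M_\epsilon(\theta)+\epsilon\nu\le2\epsilon\nu .\qquad\square$$

### A.2 Proof of Theorem 2

For $\psi=(\psi_2,\dots,\psi_J)\in H^{J-1}$, put
$$L_g\psi=\Big(-\sum_j\psi_j,\ \pi'(g_2)\psi_2,\dots,\pi'(g_J)\psi_J\Big).$$
The range of $L_\theta$ is $\ker A^*$, which is the range of $P$. Moreover, $c\|\psi\|\le\|L_g\psi\|\le C\|\psi\|$, locally uniformly in $g$.

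Let $E_k=\operatorname{span}(\varphi_1,\dots,\varphi_k)^{J-1}$. Then $V_k(g)$ is the matrix of the form $\|L_g\psi\|^2$ on $E_k$. Its eigenvalues are therefore bounded above and below, uniformly in $k$.

For $k\ge k_0$, write $V_k=V_k(\theta)$ and $\xi=(\xi_{j,l}(\theta))_{l\le k}$, and define
$$I_k=D_k^TV_k^{-1}D_k,\qquad Z^{(k)}=I_k^{-1}D_k^TV_k^{-1}\xi\ \sim\ N(0,I_k^{-1}).$$
By (7), $I_k\ge c\,\mathrm{Id}$.

**Lemma 1.** *As $k$ increases, $I_k^{-1}$ decreases to $\Sigma$, and $\mathbb E|Z^{(k)}-Z|^2=\operatorname{tr}(I_k^{-1}-\Sigma)$.*

*Proof.* We have
$$u^TI_ku=\sup_{\psi\in E_k}\Big\{-2\sum_j\langle f,d\pi'(u_j)\psi_j\rangle-\|L_\theta\psi\|^2\Big\},$$
which increases with $k$. If $u\in\mathcal D_f^{J-1}$, the linear term is $2\langle Bu,L_\theta\psi\rangle$, so the limit is $\|PBu\|^2=I(u)$. Otherwise the linear term is an unbounded functional by (1), and the limit is $+\infty$.

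For any vector $a$,
$$a^TI_k^{-1}a=\max_u\{2a^Tu-u^TI_ku\},$$
and the maximizers stay in a fixed ball. For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. Hence $a^TI_k^{-1}a$ decreases to $\max_{u\in\mathcal D_f^{J-1}}\{2a^Tu-I(u)\}=a^T\Sigma a$.

For $u\in\mathcal D_f^{J-1}$, one has $\mathbb E[\xi\langle PBu,W\rangle]=D_ku$. Therefore
$$\mathbb E[Z^{(k)}\langle PBu,W\rangle]=u=\mathbb E[Z\langle PBu,W\rangle].$$
Each coordinate of $Z$ has the form $\langle PBu,W\rangle$. Thus $Z^{(k)}-Z$ is uncorrelated with $Z$, which gives the identity. $\square$

**Expansion of the estimator.** Take $k=k_\epsilon$ and put $\Lambda=\log(1/\epsilon)$. By Theorem 1, $\theta=\tilde\theta\exp u$ with $u=O_P(\epsilon)$. By (6), the bounds on the derivatives of $\pi'(g_j)\varphi_l$, and the choice of $k$,
$$\|D_k\|=O(\Lambda),\qquad |\xi|=O_P(\Lambda),\qquad \|\tilde D-D_k\|+\|\tilde V-V_k\|=O_P(\epsilon\Lambda).$$
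Taylor's formula gives
$$\epsilon\xi=m(\theta)=m(\tilde\theta)-\tilde Du+O_P(\epsilon^2\Lambda).$$

It follows that $\tilde I=I_k+O_P(\epsilon\Lambda^3)$. For some constant $C$, the argument $\hat u$ of the exponential in (3) therefore satisfies $\hat u=u+\epsilon Z^{(k)}+O_P(\epsilon^2\Lambda^C)$. Since $\theta^{-1}\hat\theta=\exp(-u)\exp(\hat u)$, with $u$ and $\hat u$ both $O_P(\epsilon)$, we obtain
$$\epsilon^{-1}\log(\theta^{-1}\hat\theta)=Z^{(k)}+O_P(\epsilon\Lambda^C).\tag{9}$$

**Part (i).** The pointwise statement follows from (9) and Lemma 1. If $\Sigma$ is continuous on $\mathcal C$, Dini's theorem gives $\operatorname{tr}(I_k^{-1}-\Sigma)\to0$ uniformly.

The operators $A$ and $A^*$ are strongly continuous in $\theta$, and $A^*A\ge\mathrm{Id}$. Hence $P=\mathrm{Id}-A(A^*A)^{-1}A^*$ is strongly continuous. For fixed $f$, the form (4) and the matrix $\Sigma$ are therefore continuous in $\theta$.

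**Part (ii).** Multiply (9) by $\tilde I^{1/2}$, whose norm is $O_P(\Lambda)$. We have $\tilde I^{1/2}-I_k^{1/2}=o_P(1)$ and $Z^{(k)}=O_P(1)$, while $I_k^{1/2}Z^{(k)}$ is exactly standard Gaussian.

**Part (iii).** For $(u,v)\in\mathcal D_f^{J-1}\times H$, replacing $(\theta,f)$ by $(\theta\exp(\epsilon u),f+\epsilon v)$ changes the mean of the observations by $\epsilon(Bu+Av)+o(\epsilon)$ in norm. The log-likelihood ratio is thus
$$\langle Bu+Av,W\rangle-\tfrac12\|Bu+Av\|^2+o_P(1).$$

The local parameter $u$ is a continuous linear function of $Bu+Av$, because it is determined by $P(Bu+Av)=PBu$. The coordinates of $Z$ are scores, and $\mathbb E[Z\langle Bu+Av,W\rangle]=u$. Hence $Z$ is the efficient influence vector.

The local asymptotic minimax theorem [15, Theorem 3.11.5] states that, in a locally asymptotically normal model, the quantity in (iii) is at least the expected loss of this vector. By (i) and Le Cam's third lemma, $\epsilon^{-1}\log(\theta^{-1}\hat\theta)-u$ tends to $N(0,\Sigma)$ under each local alternative. This gives equality for $\hat\theta$. $\square$

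### A.3 Two lemmas on Gaussian decision problems

In this subsection, $W$ is a standard white noise on $H$. The first lemma is the usual strong converse bound.

**Lemma 2.** *Let $y_1,\dots,y_N\in H$ have norm $b>0$. Any rule that guesses $i$ from $y_i+\epsilon W$ has an average success probability of at most*
$$\mathbb P(N(0,1)>s)+N^{-1}\exp\Big(\frac{b^2}{2\epsilon^2}+\frac{sb}{\epsilon}\Big),\qquad s>0.$$

*Proof.* Let $\mathbb P_0$ be the law of pure noise, and let $t$ be the exponential above. Then
$$\mathbb P_i(\text{guess}=i)\le\mathbb P_i(d\mathbb P_i/d\mathbb P_0>t)+t\,\mathbb P_0(\text{guess}=i).$$
The first term equals $\mathbb P(N(0,1)>s)$. Average over $i$. $\square$

The second lemma turns a reduction of the noise into robustness against any perturbation of the signal. Its constant does not depend on the number of hypotheses.

**Lemma 3.** *Let $S\subset H$ be finite. Suppose that some rule recovers $y\in S$ from $y+\sigma W$ with error probability at most $\alpha<1$ for every $y$. Let $\lambda>1$ and $0<\sigma'\le\sigma/\lambda$. Then there is an $S$-valued estimator $\hat y$ such that, for all $y\in S$ and $v\in H$, when $Y=y+v+\sigma'W$ is observed,*
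$$\mathbb P\Big(\|\hat y-y\|\le\frac{2\lambda}{\lambda-1}\|v\|\Big)\ge1-\alpha .$$

*Proof.* The testing problem at level $\sigma$ has finitely many hypotheses. It therefore has a least favorable prior $\mu$ and a minimax rule that is Bayes for $\mu$ [8, Chapter 2]. Ties between posterior probabilities occur with probability zero at the maximum, so this rule is the maximum a posteriori rule. Its error probability is at most $\alpha<1$ at each $y$, which forces $\mu(y)>0$.

Thus, for each $y$, with probability at least $1-\alpha$,
$$\frac{\langle W,z-y\rangle}{\sigma}+\log\frac{\mu(z)}{\mu(y)}\le\frac{\|z-y\|^2}{2\sigma^2}\qquad\text{for all }z\in S.\tag{10}$$

Let $\hat y$ maximize over $S$ the function
$$Q(z)=\langle Y,z\rangle-\tfrac12\|z\|^2+\sigma\sigma'\log\mu(z).$$
Multiply (10) by $\sigma\sigma'$. On the same event for $W$, we get
$$Q(z)-Q(y)\le\langle v,z-y\rangle-\tfrac12\Big(1-\frac{\sigma'}{\sigma}\Big)\|z-y\|^2 .$$
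The left side is non-negative at $z=\hat y$, and the Cauchy–Schwarz inequality concludes. $\square$

We also use splitting. Let $Y=y+\sigma W$, let $W'$ be an independent white noise, and let $s>0$. Then $Y+sW'$ and $Y-(\sigma^2/s)W'$ are independent observations of $y$.

### A.4 Proof of Theorem 3

For (ii), fix $h_1\in\Omega_\epsilon$. Use the given observation as $Y_2$, and simulate the other images with template $f$ and transformation $h_1$. Then $\check h=\hat r_2h_1$ shows that $f$ is locatable at level $\epsilon$.

For (i), let $f$ satisfy the hypotheses, and fix $1<\lambda_2<\lambda_1<\lambda$. Steps 1 to 3 concern one image, with mean $y=\pi(h)f$. All limits are uniform in $h\in\Omega_\epsilon$.

**Step 1: denoising with a known template.** Split an observation at level $\lambda_1\epsilon$ into two independent ones, at levels $\lambda\epsilon$ and $C\epsilon$. Compute from the first an estimator $\check h$ given by locatability.

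For $\alpha>0$, choose a compact $K$ with $\limsup_\epsilon\sup_h\mathbb P(h^{-1}\check h\notin K)\le\alpha$. Let $F$ be a finite $\alpha$-net of the compact set $\pi(K^{-1})f$. When $h^{-1}\check h\in K$, the set $\pi(\check h)F$ contains a point within $\alpha$ of $y$. Least squares over this set, based on the second observation, has an error larger than $2\alpha$ with probability at most $\alpha+o(1)$.

Fix $\eta>0$, and let $S_\epsilon$ be a maximal $\eta$-separated subset of $\pi(\Omega_\epsilon)f$. Since $\alpha$ is arbitrary, the points of $S_\epsilon$ can be recovered at level $\lambda_1\epsilon$ with a maximal error probability tending to zero. By Lemma 2, $S_\epsilon$ is finite for small $\epsilon$.

**Step 2: a countable list of rules that do not depend on $f$.** Put $\epsilon'=\epsilon\sqrt{1+\epsilon}$. Enumerate the triples $(f_n,\eta_n,\tau_n)$ made of a point of a countable dense subset of $H$ and two positive rationals. For an estimator $\check h$ based on $z+\epsilon'W$, consider
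$$R_n(\check h)=\sup_{h\in\Omega_\epsilon}\ \sup_{\|z-\pi(h)f_n\|\le\eta_n}\mathbb P_z\big(\|\pi(\check h)f_n-z\|>\tau_n\big).$$
Choose $\check h_n$ whose risk $R_n$ is within $\epsilon$ of the infimum. This choice involves neither $f$ nor $\lambda$.

We claim that for every rational $\tau>0$ there is a fixed index $n$ such that
$$\|f_n-f\|\le\tau,\qquad \mathbb P_y\big(\|\pi(\check h_n)f_n-y\|>\tau\big)\to0.\tag{11}$$

Put $c_0=2\lambda_2/(\lambda_2-1)$, and take a rational $\eta>0$ with $(4+3c_0)\eta\le\tau$. Choose $n$ with $\eta_n=\eta$, $\tau_n=\tau$ and $\|f_n-f\|\le\eta$. Every $z$ in the definition of $R_n$ is within $3\eta$ of $S_\epsilon$.

For small $\epsilon$, Lemma 3 applies with $\sigma=\lambda_1\epsilon$, $\sigma'=\epsilon'$ and the ratio $\lambda_2$. It gives an estimator $\pi(\check h)f\in S_\epsilon$ that is within $3(1+c_0)\eta$ of $z$, with probability tending to one uniformly in $z$. On this event, $\|\pi(\check h)f_n-z\|\le\tau$. The infimum of $R_n$ therefore tends to zero, and so does $R_n(\check h_n)$. Since $z=y$ is allowed in $R_n$, (11) follows.

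**Step 3: locating one image without knowing $f$.** Split the image into independent observations $Y'$ and $Y''$, at levels $\epsilon'$ and $\sqrt{\epsilon+\epsilon^2}$. Consider the indices with $\max(n,\|f_n\|)\le\log(1/\epsilon)$. For these, compute $y_n=\pi(\check h_n)f_n$ from $Y'$.

Let $\hat y$ be the $y_n$ that maximizes $2\langle Y'',y_n\rangle-\|y_n\|^2$. By independence, this quantity equals $\|y\|^2-\|y_n-y\|^2+o_P(1)$, uniformly over the indices considered. Since $\tau$ is arbitrary in (11), we get $\|\hat y-y\|=o_P(1)$.

Let $n^*$ be the first of these indices such that
$$\|y_n-\hat y\|<\rho(f_n)/4 .$$
Put $h^\circ=\check h_{n^*}$, or $h^\circ=e$ if there is no such index.

The function $\rho$ is $2$-Lipschitz on $H$. Apply (11) with $\tau\le\rho(f)/10$. It gives a fixed $n_1$ such that $n^*\le n_1$ with probability tending to one. Hence, with probability tending to one, $(h^\circ)^{-1}h$ belongs to one of the finitely many sets
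$$\mathcal E_n=\{g:\ \|\pi(g)f-f_n\|\le\rho(f_n)/3\},\qquad n\le n_1,\quad\rho(f_n)>0 .$$

Each of these sets is relatively compact. Indeed, for $g,g_0\in\mathcal E_n$, unitarity gives
$$\|\pi(gg_0^{-1})f_n-f_n\|\le2\rho(f_n)/3,$$
which confines $gg_0^{-1}$ to a compact set by the definition of $\rho$. Thus $h^{-1}h^\circ$ lies in a fixed compact set with probability tending to one.

**Step 4: efficient refinement.** Let $U$ be a compact symmetric neighborhood of $e$. Let $\mathcal N\subset G$ be maximal among the sets for which the translates $aU$, $a\in\mathcal N$, are disjoint. Then $\mathcal N$ is countable and $G=\mathcal NU^2$. Comparing left Haar measures shows that $\#(\mathcal N\cap hK)$ is bounded uniformly in $h$, for each compact $K$.

Apply Step 3 to each image, and round the result $h_j^\circ$ to a point $a_j\in\mathcal N$ with $h_j^\circ\in a_jU^2$. There is a compact $K$ such that $a_j\in h_jK$ for all $j$, with probability tending to one. Let $\hat\theta$ be the estimator (3) computed from the images $\pi(a_j^{-1})Y_j$, and set
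$$\hat r_j=a_j\hat\theta_ja_1^{-1}.$$

First suppose that the points $a_j\in h_jK$ are deterministic, and put $\gamma_j=a_j^{-1}h_j\in K^{-1}$. The transformed images follow model (2), with template $\pi(\gamma_1)f$ and parameters $\theta_j=\gamma_j\gamma_1^{-1}$. Their variables (5) are $\mathrm{Ad}(\gamma_1)\zeta_j$.

These parameters range over a compact subset of $\mathcal P$. The matrix $\Sigma$ is continuous on it, because $\gamma\mapsto\pi(\gamma)f$ is a homeomorphism of $K^{-1}$ onto its image and $\mathrm{Ad}$ is continuous. Moreover,
$$h_j^{-1}\hat r_jh_1=\gamma_1^{-1}(\theta_j^{-1}\hat\theta_j)\gamma_1 .$$
Theorem 2(i) and Section 3.1 therefore give, uniformly,
$$\epsilon^{-1}\log(h_j^{-1}\hat r_jh_1)=\zeta_j-\zeta_1+o_P(1).$$

The leading term does not depend on $(a_j)$. Since $\prod_j(\mathcal N\cap h_jK)$ has bounded cardinality, a union bound extends the expansion to the random $(a_j)$. $\square$

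### A.5 Proof of Corollary 2

**(i)** Here $\rho(f)=\sqrt2\,\|f\|>0$, so it suffices to prove locatability. Choose $\lambda>1$ and $\alpha>0$ such that, for small $\epsilon$,
$$\lambda\epsilon\|f\|\sqrt{2\log N_\epsilon}\le\|f\|^2-4\alpha .$$
Choose a neighborhood $U'$ of $e$ on which $\langle\pi(g)f,f\rangle\ge\|f\|^2-\alpha$, and a compact $K$ outside which $\langle\pi(g)f,f\rangle\le\alpha$. Cover $\Omega_\epsilon$ by at most $CN_\epsilon$ translates $gU'$. Given $Y=\pi(h)f+\lambda\epsilon W_1$, let $\check h$ maximize $\langle Y,\pi(g)f\rangle$ over their centers.

At a center with $h\in gU'$, this statistic is at least $\|f\|^2-\alpha-o_P(1)$. By the Gaussian union bound, its maximum over the centers outside $hK$ is at most $\|f\|^2-3\alpha+o_P(1)$. Hence $h^{-1}\check h\in K$ with probability tending to one, uniformly in $h$.

**(ii)** We may assume that $e\in K$. Take a maximal family of points $g_i\in\Omega_\epsilon$ for which the sets $g_iK$ are disjoint. The sets $g_iKK^{-1}$ cover $\Omega_\epsilon$, so the family has at least $N_\epsilon/C_K$ elements. If it is infinite, keep a sufficiently large finite part.

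Fix $h_j$ for $j\ne2$, and let $h_2$ range over the $g_i$. Guess $i$ when $\hat r_2h_1\in g_iK$. By Lemma 2 with $b=\|f\|$ and $s=\epsilon^{-1/2}$, the average success probability tends to zero. $\square$

### A.6 Proof of Proposition 1

In both examples, $H=\bigoplus_{l\ge1}H_l$ with invariant blocks, and $\epsilon_n$ is a decreasing sequence tending to zero. We draw the components $f_l$ of the template independently. Each is uniform on a sphere of radius at most $1$ in a subspace of $H_l$ of even dimension $d_l\ge2^l\epsilon_l^{-4}$.

Fix $(h_1,h_2)$, take $\epsilon=\epsilon_n$, and average over the template. The $\chi^2$ divergence between the law of the blocks $l\ge n$ of the data and pure noise satisfies
$$1+\chi^2=\prod_{l\ge n}\mathbb E\exp\Big(\frac{2\langle f_l,f_l'\rangle}{\epsilon_n^2}\Big)\le\exp\Big(\frac{2}{\epsilon_n^4}\sum_{l\ge n}\frac1{d_l}\Big)\longrightarrow1,\tag{12}$$
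where $f'$ is an independent copy of $f$. These blocks may therefore be replaced by pure noise, at a cost of $o(1)$ in total variation, uniformly in $(h_1,h_2)$.

**(a)** Let $\mathbb R$ act on $H_l=\mathbb C^{d_l/2}$ by scalar rotation with period $2^l$, and take $\|f_l\|=2^{-l}$. All these templates are identifiable. Put $\epsilon_n=4^{-n}$, and let $\Omega_\epsilon=\{0,2^{n-1}\}$ for $\epsilon_{n+1}<\epsilon\le\epsilon_n$.

The shift $2^{n-1}$ changes the sign of $f_n$, so it moves $f$ by at least $2\sqrt\epsilon$. Each template is thus locatable at level $\lambda\epsilon$, for every $\lambda$.

The same shift acts trivially on the blocks $l<n$. By (12), the averaged laws under $(h_1,h_2)=(0,0)$ and $(0,2^{n-1})$ have a total variation distance tending to zero. An estimator that is uniformly efficient at all these templates would give a consistent test for each of them. By dominated convergence, it would give a consistent test between the averaged laws, a contradiction.

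**(b)** Let $\mathbb R$ act by translation on $H_l=L^2(\mathbb R;\mathbb R^{d_l})$. Take $f_l=\mathbf 1_{[0,1]}v_l$ with $|v_l|^2=2^{-l}$. These templates are identifiable and non-recurrent, and their integer translates are orthonormal. Let
$$\Omega_\epsilon=\{0,\dots,N-1\},\qquad N=\Big\lfloor\exp\Big(\tfrac12\big((\lambda_\epsilon\epsilon)^{-1}-\epsilon^{-1/2}\big)^2\Big)\Big\rfloor .$$
Since $(\lambda_\epsilon\epsilon)^{-1}-\sqrt{2\log N}\to\infty$, maximizing the correlation locates each template at level $\lambda_\epsilon\epsilon$.

We have $2\epsilon^2\log N\to1$. We can therefore choose $\epsilon_n\le4^{-n}$ such that $2\epsilon_n^2\log N\ge1-2^{-n}$ at $\epsilon=\epsilon_n$. Take $h_1=0$ and $h_2$ uniform on $\Omega_{\epsilon_n}$.

By (12), we may discard the blocks $l\ge n$. Condition on the remaining part of the template, whose squared norm is $1-2^{1-n}$. Lemma 2 with $s=n$ bounds the averaged probability of recovering $h_2$ by
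$$o(1)+\exp\big(-2^{-n-1}\epsilon_n^{-2}+n\epsilon_n^{-1}\big)\longrightarrow0 .$$
If one estimator were uniformly efficient at all these templates, rounding $\hat r_2$ would recover $h_2$ with an averaged probability tending to one, by dominated convergence. This is a contradiction. $\square$
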